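# Average block nonlinear Kaczmarz methods with momentum: the sharp momentum cap and square-root acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average block nonlinear Kaczmarz methods solve a system of $m$ equations by using, in each step, only equations whose residuals are close to the largest one. Ding, Wang and Zou added adaptive momentum to these methods (ABNKAm). Their linear convergence theorem requires three conditions along the whole trajectory. We keep their componentwise tangential cone condition, with constant $\eta$, and assume nothing about the trajectory. There are two main results. (1) ABNKAm converges linearly whenever its momentum cap is below $1-2\eta$, and for $0<\eta<1/2$ it can diverge with every larger cap. With any finite cap it needs order $\kappa^2$ iterations per digit in the worst case, where $\kappa$ is a condition number of the Jacobian at the solution. (2) A method with the same greedy rule, new weights and a new adaptive momentum reduces the residual by a factor $\epsilon$ in $O\big((\kappa\sqrt{\log 2m}+\log 2m)\log(1/\epsilon)\big)$ iterations. This holds for every fixed $\eta<1$ and every fixed greedy parameter $\theta<1$. It requires no rank condition, no continuity of the Jacobian and no knowledge of $\kappa$.

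## 1. Introduction

We are concerned with the nonlinear system

$$F(x)=0,\tag{1.1}$$

where $F=(F_1,\dots,F_m)^T$ maps a subset of $\mathbb R^n$ to $\mathbb R^m$. Throughout, $\|\cdot\|$ is the Euclidean norm, $r(x)=\|F(x)\|_\infty$ and $a_+=\max\{a,0\}$.

For large systems it is attractive to linearize only a few equations at a time. The nonlinear Kaczmarz method [15] selects one index $i$ and sets

$$x_{k+1}=x_k-\frac{F_i(x_k)}{\|\nabla F_i(x_k)\|^2}\nabla F_i(x_k).$$

The average block nonlinear Kaczmarz method (ABNK) of Xiao and Yin [16] combines such steps over the greedy block

$$\mathcal J_k=\{i:\ F_i(x_k)^2\ge\theta\, r(x_k)^2\},\qquad \theta\in(0,1].\tag{1.2}$$

Adding Polyak's heavy-ball term [13] gives

$$x_{k+1}=x_k-\alpha_k\sum_{i\in\mathcal J_k}\omega_k^{(i)}\frac{F_i(x_k)}{\|\nabla F_i(x_k)\|^2}\nabla F_i(x_k)+\beta_k(x_k-x_{k-1}),\tag{1.3}$$

with nonnegative weights $\omega_k^{(i)}$ of sum one. Related momentum and Bregman variants appear in [2, 6, 8]. The a priori iteration bounds that we know for nonlinear Kaczmarz methods are quadratic in a condition number of the Jacobian.

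For linear systems, Zeng, Han, Su and Xie [17] chose $\alpha_k$ and $\beta_k$ to minimize the next error. Ding, Wang and Zou [4] carried this choice over to (1.3) and called the result ABNKAm. Their main results [4, Theorems 3.10 and 3.13] give linear convergence under a componentwise tangential cone condition with $\eta<1/2$ and a kernel inclusion. They also assume, for every $k$, that

- (C1) the block Jacobian has a small condition number;
- (C2) $\beta_k$ stays below a small cap $\beta_{\max}$;
- (C3) the block direction is not too close to orthogonal to the previous step.

Two difficulties remain. (i) These conditions are restrictive and involve the unknown trajectory. As $\eta\to0$, the admissible condition numbers are at most $2+o(1)$ and the admissible cap is $O(\eta^2)$, whereas the experiments in [4] use $\beta_{\max}=\infty$. (ii) Because of (C1), the theorems say nothing about ill-conditioned systems, where acceleration matters most.

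This paper addresses both points. Let $\kappa$ be the condition number defined in (3.3).

- **The sharp cap.** ABNKAm converges linearly for every $\beta_{\max}<1-2\eta$, without (C1), (C3) or the kernel inclusion (Theorem 3.4). For $0<\eta<1/2$, every $\theta$ and every larger cap, including $\beta_{\max}=\infty$, it diverges on some smooth system in two unknowns (Theorem 4.4). No finite cap improves the worst-case order $\kappa^2$ (Problem 4.1).
- **Square-root acceleration.** We construct an iteration of the form (1.3), plus one single-row correction, that needs $O(\kappa\sqrt{\log 2m}+\log 2m)$ iterations per digit (Theorem 3.8). This holds for every fixed $\eta<1$ and $\theta<1$, again without (C1)–(C3) or the kernel inclusion. The restriction $\theta<1$ is necessary (Problem 4.2).

Several ingredients come from earlier work. Jin and Huang [9] bound the product $\langle x_k-x_{k-1},x_k-\hat x\rangle$ recursively and build the bound into their algorithm. We use such a recursion to analyze ABNKAm, which treats this product as zero. Projections onto separating half-spaces for $\eta<1$ were used by Leitão and Svaiter [11]. For linear problems, bounds of order $\kappa\sqrt{\log m}$ come from Nesterov's smoothing [12], as in the smooth perceptron [14], and restarts turn them into linear rates [5]. Coupling a projected sequence with an averaged one is the mechanism of accelerated level methods [3, 10].

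These acceleration results rely on convex functions with controlled smoothness. Under the cone condition, $|F_i|$ need not be convex and $\nabla F_i$ may oscillate on arbitrarily small scales. The main new step is a convex potential built from the level sets of the $F_i$. It cannot be evaluated, but a computable block direction approximates its gradient well enough. For parallel level sets it resembles the matching loss of [1].

Section 2 describes the two algorithms, and Section 3 proves their convergence. Section 4 contains the examples behind the sharpness statements. Section 5 concludes.

## 2. Average block nonlinear Kaczmarz methods with momentum

We first recall ABNKAm and then introduce the accelerated method. Both stop if they reach a zero of $F$.

### 2.1. The method with adaptive momentum

Write $s_k=x_{k+1}-x_k$, $s_{-1}=0$, and

$$g_k=\sum_{i\in\mathcal J_k}F_i(x_k)\nabla F_i(x_k),\qquad \rho_k=\sum_{i\in\mathcal J_k}F_i(x_k)^2,\qquad \Delta_k=\|g_k\|^2\|s_{k-1}\|^2-\langle g_k,s_{k-1}\rangle^2 .$$

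With weights proportional to $\|\nabla F_i(x_k)\|^2$, and after rescaling $\alpha_k$, scheme (1.3) becomes $s_k=-\alpha_kg_k+\beta_ks_{k-1}$. The adaptive parameters of [4] are

$$\alpha_k=\frac{\rho_k\|s_{k-1}\|^2}{\Delta_k},\qquad \beta_k=\frac{\rho_k\langle g_k,s_{k-1}\rangle}{\Delta_k}.\tag{2.1}$$

The following algorithm is the hybrid scheme [4, (2.16)].

**Algorithm 2.1 (ABNKAm).** Input: $x_0$, $\theta\in(0,1]$, $\beta_{\max}\in[0,\infty]$, $\Delta_{\min}\ge0$. For $k=0,1,\dots$:

1. Compute $\mathcal J_k$, $g_k$, $\rho_k$ and $\Delta_k$.
2. Use (2.1) if $\Delta_k>0$, $\Delta_k\ge\Delta_{\min}$ and the resulting $\beta_k$ lies in $(0,\beta_{\max})$. Otherwise set $\alpha_k=\rho_k/\|g_k\|^2$ and $\beta_k=0$.
3. Set $x_{k+1}=x_k-\alpha_kg_k+\beta_ks_{k-1}$.

In both branches, substitution gives the first two of the identities

$$\langle g_k,s_k\rangle=-\rho_k,\qquad \beta_k\langle s_k,s_{k-1}\rangle=0,\qquad \|s_k\|^2=\alpha_k\rho_k,\tag{2.2}$$

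and the third follows from them.

### 2.2. The method with level weights and momentum

The accelerated method runs in stages. A stage fixes a level $\lambda$ slightly below the current maximal residual. Each equation is weighted by a power of the amount by which its residual exceeds $\lambda$. Gradients are rescaled to their initial lengths:

$$u_i(x)=\frac{\|\nabla F_i(x_0)\|}{\|\nabla F_i(x)\|}\nabla F_i(x).$$

Given $\theta\in(0,1)$ and a cone constant $\eta<1$, put

$$\Gamma=\frac{1+\eta}{(1-\eta)^2},\qquad \tau=\frac{1-\theta}{4},\qquad p=\lceil 8\Gamma^2+\log_2m\rceil .\tag{2.3}$$

Then $p\ge8\Gamma^2$ and $2m\Gamma^2\le2^p$.

**Algorithm 2.2 (ABNK with level weights and momentum).** Input: $x_0$, $\theta\in(0,1)$, $\eta\in[0,1)$. Set $k=0$ and repeat the following *stage*.

1. Set $z_k=x_k$, $\bar r=r(x_k)$ and $\lambda=(1-\tau)\bar r$.
2. While $r(x_k)>(1-\tau/2)\bar r$, perform (a)–(d) and increase $k$ by one.

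   (a) With $w_i=(|F_i(x_k)|-\lambda)_+^p$, form the block direction
   $$d_k=\frac{\sum_iw_i\operatorname{sign}(F_i(x_k))\,u_i(x_k)}{\sum_iw_i}.$$

   (b) Choose $i$ with $|F_i(z_k)|=r(z_k)$ and set
   $$y_k=z_k-(1-\eta)\frac{F_i(z_k)}{\|\nabla F_i(z_k)\|^2}\nabla F_i(z_k).$$

   (c) Set $z_{k+1}=y_k-\mu_kd_k$, where $\mu_k=\big(\langle d_k,y_k-x_k\rangle+\lambda/\Gamma\big)_+/\|d_k\|^2$.

   (d) With $D_k=\|F(z_{k+1})-F(x_k)\|_\infty$, set
   $$t_k=\frac{\lambda\,(r(x_k)-\lambda)}{30\,\Gamma^6p\,D_k^2},\qquad x_{k+1}=x_k+t_k(z_{k+1}-x_k).$$

**Remark 2.1.** After the first step of a stage, the update can be written as

$$x_{k+1}=x_k-t_k\mu_kd_k+\frac{t_k(1-t_{k-1})}{t_{k-1}}(x_k-x_{k-1})+t_k(y_k-z_k).$$

We shall prove that $w_i=0$ outside the greedy block (1.2). The method is therefore (1.3) with one additional single-row term. Its momentum coefficient is not capped.

**Remark 2.2.** An iteration uses two evaluations of $F$, the gradients of a subset of $\mathcal J_k$, and one further gradient. The norms $\|\nabla F_i(x_0)\|$ are computed once, and the storage is $O(m+n)$. Any upper bound below one on the cone constant may serve as $\eta$. Under the assumptions of [4] one can always take $\eta=1/2$.

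## 3. Convergence analysis

We begin with the assumptions and their geometric consequences.

**Hypothesis 3.1.** Let $B=B_{\delta_0}(x_0)$ be a ball in the domain of $F$, and let $F(x_0)\neq0$.

(i) $F$ is differentiable on $B$.

(ii) There is $\eta\in[0,1)$ such that, for all $i$ and all $x,y\in B$,

$$|F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle|\le\eta\,|F_i(y)-F_i(x)|.\tag{3.1}$$

(iii) $F$ has a zero in $B_{\delta_0/4}(x_0)$.

(iv) No $F_i$ vanishes identically on $B$.

This is [4, Hypothesis 3.1] with $\eta<1/2$ relaxed to $\eta<1$. Condition (3.1) says that

$$\langle\nabla F_i(x),y-x\rangle=c\,(F_i(y)-F_i(x))\quad\text{for some }c\in[1-\eta,1+\eta].\tag{3.2}$$

In particular, the level sets of $F_i$ in $B$ are flat, as is known from [7]. They need not be parallel. By (3.2), (iii) and (iv), no gradient vanishes in $B$.

Let $S$ be the set of zeros in $B$, let $x_*$ be a zero nearest to $x_0$, and put $A=F'(x_*)$. By (3.2), $S=(x_*+\ker A)\cap B$. Hence $x_*$ is unique and $x_0-x_*\perp\ker A$. Set

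$$R=\|x_0-x_*\|,\qquad K=\{x:\|x-x_*\|\le R\}.$$

The closed ball of radius $3R$ about $x_*$ lies in $B$. Let $P$ be the orthogonal projection onto $x_*+\ker A$. For $x\in K$ we have $Px\in S\cap K$, so $\operatorname{dist}(x,S)=\|x-Px\|$.

The condition number that matches the greedy rule is

$$\kappa=\frac G\sigma,\qquad G=\max_i\|\nabla F_i(x_*)\|,\qquad \sigma=\min\{\|Ah\|_\infty:\ h\perp\ker A,\ \|h\|=1\}.\tag{3.3}$$

It satisfies $1\le\kappa\le\sqrt m\,G/\sigma_{\min}(A)$, where $\sigma_{\min}(A)$ is the least nonzero singular value. For rows of equal length, the upper bound is the scaled condition number $\|A\|_F/\sigma_{\min}(A)$.

The kernel inclusion of [4] is needed only to identify the limit. We use it in the form

$$\ker A\subseteq\ker F'(x)\quad\text{for all }x\in K.\tag{3.4}$$

**Lemma 3.2.** Under Hypothesis 3.1, let $\chi=(1+\eta)/(1-\eta)$. For all $x,y\in K$ and all $i$:

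(a) $\sigma\operatorname{dist}(x,S)\le(1+\eta)r(x)$ and $(1-\eta)r(x)\le G\|x-x_*\|$;

(b) $\|\nabla F_i(x)\|\le\chi\|\nabla F_i(y)\|$;

(c) $\langle u_i(x),y-x\rangle=c\,(F_i(y)-F_i(x))$ for some $c\in[1/\Gamma,\Gamma]$;

(d) $R\,\|u_i(x)-u_i(y)\|\le\Gamma\,|F_i(x)-F_i(y)|$.

*Proof.* (a) Applying (3.2) at $x_*$ gives $(1-\eta)r(x)\le\|A(x-x_*)\|_\infty\le(1+\eta)r(x)$. Moreover, $A(x-x_*)=A(x-Px)$.

(b) The affine function $\langle\nabla F_i(x),\cdot-x\rangle$ has a nonnegative maximum and a nonpositive minimum on $K$. They differ by $2R\|\nabla F_i(x)\|$. With $\Omega=\max_KF_i-\min_KF_i$, relation (3.2) gives

$$(1-\eta)\Omega\le2R\|\nabla F_i(x)\|\le(1+\eta)\Omega .$$

The same bounds hold at $y$.

(c) Since $x_0\in K$, this follows from (3.2) and (b), together with $(1-\eta)/\chi=1/\Gamma$ and $(1+\eta)\chi\le\Gamma$.

(d) We may assume $F_i(x)\ge F_i(y)$ and $a:=\|u_i(x)-u_i(y)\|>0$. Put $e=(u_i(x)-u_i(y))/a$. The vectors $u_i(x)$ and $u_i(y)$ have equal length, so

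$$\langle u_i(x),e\rangle=a/2=-\langle u_i(y),e\rangle .$$

The point $x'=x+2Re$ lies in $B$, and (3.2) at $x$ gives $F_i(x')>F_i(x)\ge F_i(y)$. Now (3.2) at $y$ and (c) yield

$$0<\langle u_i(y),x'-y\rangle=\langle u_i(y),x-y\rangle-Ra\le\Gamma(F_i(x)-F_i(y))-Ra.\qquad\square$$

### 3.1. Convergence analysis of Algorithm 2.1

The parameters (2.1) are derived from the relation $\langle s_{k-1},x_k-x_*\rangle=0$. This relation is exact for linear systems. For nonlinear systems it has a defect, which the momentum carries from step to step. The next lemma controls the accumulated defect. For a finite cap, put

$$\gamma=1-2\eta-\beta_{\max},\qquad E_0=0,\qquad E_{k+1}=\|s_k\|^2+\beta_kE_k,\qquad V_k(\hat x)=\|x_k-\hat x\|^2+\beta_{\max}E_k .$$

**Lemma 3.3.** Suppose that a point $\hat x$ satisfies

$$\langle g_j,x_j-\hat x\rangle\ge(1-\eta)\rho_j>0\qquad(0\le j\le k).\tag{3.5}$$

Then step $k$ of Algorithm 2.1 is well defined, and

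$$V_{k+1}(\hat x)\le V_k(\hat x)-\gamma\big(\|s_k\|^2+\beta_{\max}E_k\big).\tag{3.6}$$

*Proof.* By (3.5), $g_k\ne0$, so the step is defined. For $j\le k$, (2.2) and (3.5) give

$$
\begin{aligned}
\langle s_j,x_{j+1}-\hat x\rangle&=\|s_j\|^2-\alpha_j\langle g_j,x_j-\hat x\rangle+\beta_j\langle s_{j-1},x_j-\hat x\rangle\\
&\le\eta\|s_j\|^2+\beta_j\langle s_{j-1},x_j-\hat x\rangle .
\end{aligned}
$$

Since $\beta_j\ge0$, induction yields $\langle s_k,x_{k+1}-\hat x\rangle\le\eta E_{k+1}$. Therefore

$$
\begin{aligned}
V_{k+1}(\hat x)&=\|x_k-\hat x\|^2-\|s_k\|^2+2\langle s_k,x_{k+1}-\hat x\rangle+\beta_{\max}E_{k+1}\\
&\le\|x_k-\hat x\|^2-\|s_k\|^2+(1-\gamma)\big(\|s_k\|^2+\beta_{\max}E_k\big),
\end{aligned}
$$

which is (3.6). $\square$

**Theorem 3.4.** Let Hypothesis 3.1 hold and let $0\le\beta_{\max}<1-2\eta$. For any $\theta\in(0,1]$ and $\Delta_{\min}\ge0$, put

$$q=1-\frac{(1-2\eta-\beta_{\max})\,\theta}{\Gamma^2\kappa^2}.$$

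Then the following statements hold for Algorithm 2.1.

(i) The iterates are well defined and stay in $K$.

(ii) They satisfy $\operatorname{dist}(x_k,S)^2\le q^kR^2$ and converge to a zero $\bar x$, with $\|x_k-\bar x\|^2\le2q^kR^2$.

(iii) If (3.4) holds, then $\bar x=x_*$ and $\|x_k-x_*\|^2\le q^k\|x_0-x_*\|^2$.

*Proof.* Suppose that $x_0,\dots,x_k\in K$ are not zeros of $F$. By (3.2), inequality (3.5) holds for every $\hat x\in S$. Lemma 3.3 gives $\|x_{k+1}-x_*\|^2\le V_{k+1}(x_*)\le V_0(x_*)=R^2$. This proves (i) by induction.

By (1.2) and Lemma 3.2(b),

$$\rho_k\ge\sqrt\theta\,r(x_k)\sum_{i\in\mathcal J_k}|F_i(x_k)|,\qquad \|g_k\|\le\chi G\sum_{i\in\mathcal J_k}|F_i(x_k)|.$$

Together with (2.2) and Lemma 3.2(a), these give

$$\|s_k\|\ge\frac{\rho_k}{\|g_k\|}\ge\frac{\sqrt\theta\,r(x_k)}{\chi G}\ge\frac{\sqrt\theta}{\Gamma\kappa}\|x_k-Px_k\|.\tag{3.7}$$

Insert (3.7) in (3.6) with $\hat x=Px_k$. Since $\theta\le\Gamma^2\kappa^2$, we obtain

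$$V_{k+1}(Px_{k+1})\le V_{k+1}(Px_k)\le q\,V_k(Px_k).$$

Hence $V_k(Px_k)\le q^kR^2$. For $j\ge k$, (3.6) also gives $\|x_j-Px_k\|^2\le V_k(Px_k)\le q^kR^2$. The sequence is therefore Cauchy, and its limit $\bar x$ lies in $S\cap K$. Moreover,

$$\|x_k-\bar x\|^2=\|x_k-Px_k\|^2+\|Px_k-\bar x\|^2\le2q^kR^2 .$$

This proves (ii). Under (3.4) all steps are orthogonal to $\ker A$, so $Px_k=x_*$ for all $k$. This proves (iii). $\square$

The theorem also covers the unsafeguarded method [4, Algorithm 2.1] whenever its coefficients stay in $(0,\beta_{\max})$, since the two algorithms then coincide for $\Delta_{\min}=0$. As $\eta\to0$, the admissible cap now tends to $1$ instead of $0$. Unlike the factor in [4], which concerns only trajectories satisfying (C1)–(C3), the factor $q$ tends to one for ill-conditioned systems. Problem 4.1 shows that this is unavoidable.

The same proof applies near a regular zero, even if the level sets are curved.

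**Corollary 3.5.** Let $F$ be continuously differentiable near a zero $x_*$, with $F'(x_*)$ injective. Hypothesis 3.1 is not assumed. For every $\beta_{\max}<1$ and $\theta\in(0,1]$, Algorithm 2.1 converges linearly to $x_*$ from all sufficiently close initial points.

*Proof.* Choose $\eta>0$ with $2\eta+\beta_{\max}<1$. On a small ball about $x_*$ the gradients are bounded, $r(x)\ge c\|x-x_*\|$ for some $c>0$, and

$$\|F(x)-F'(x)(x-x_*)\|_\infty\le\eta\sqrt\theta\,r(x).$$

The right side is at most $\eta|F_i(x)|$ for every greedy index $i$. Hence (3.5) holds with $\hat x=x_*$ as long as the iterates lie in the ball, and (3.6) keeps them there. As in (3.7), $\|s_k\|\ge c'\|x_k-x_*\|$ for some $c'\in(0,1]$. By (3.6), $V_k(x_*)$ decreases geometrically. $\square$

### 3.2. Convergence analysis of Algorithm 2.2

Hypothesis 3.1 is assumed throughout this subsection. To remove signs, put $f_i=F_i$, $f_{m+i}=-F_i$ and $u_{m+i}=-u_i$. Lemma 3.2(c) and (d) hold for all $2m$ pairs $(f_j,u_j)$. Fix $\lambda>0$ and write

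$$v_j(x)=(f_j(x)-\lambda)_+,\qquad v(x)=\max_jv_j(x),\qquad W(x)=\sum_jv_j(x)^p .$$

If $v(x)>0$, then $v(x)=r(x)-\lambda$, and the direction in step (a) is

$$d(x)=\frac1{W(x)}\sum_jv_j(x)^pu_j(x).$$

We now construct the potential. For each $\xi\in I_j:=[0,\max_Kf_j]$, choose $y_{j,\xi}\in K$ with $f_j(y_{j,\xi})=\xi$. This is possible because $f_j$ is continuous and $f_j(x_*)=0$. Define the affine function

$$h_{j,\xi}(x)=\langle u_j(y_{j,\xi}),x-y_{j,\xi}\rangle .$$

By Lemma 3.2(c), for $x\in K$,

$$h_{j,\xi}(x)=c\,(f_j(x)-\xi)\quad\text{for some }c\in[1/\Gamma,\Gamma].\tag{3.8}$$

Lemma 3.2(c) and (d) also give $|h_{j,\xi}(x)-h_{j,\xi'}(x)|\le3\Gamma|\xi-\xi'|$. We may therefore define on $K$ the convex function

$$\Phi(x)=\sum_{j=1}^{2m}\int_{I_j}\psi(\xi)\,\big(h_{j,\xi}(x)\big)_+\,d\xi,\qquad \psi(\xi)=p\,(\xi-\lambda)_+^{p-1}.$$

It is used only in the analysis.

**Lemma 3.6.** Let $x,x'\in K$ and $\delta\ge\|F(x')-F(x)\|_\infty$. With $v_j=v_j(x)$,

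$$\frac1{\Gamma(p+1)}\sum_jv_j^{p+1}\le\Phi(x)\le\frac{\Gamma}{p+1}\sum_jv_j^{p+1}\tag{3.9}$$

and

$$\Phi(x')-\Phi(x)\le\sum_j\Big[v_j^p\langle u_j(x),x'-x\rangle+\frac{\Gamma\|x'-x\|}{R}\,\frac{v_j^{p+1}}{p+1}+\frac{\Gamma p\,\delta^2}{2}(v_j+\delta)^{p-1}\Big].\tag{3.10}$$

*Proof.* Fix $j$, and abbreviate $f=f_j$ and $h_\xi=h_{j,\xi}$. Integration over $\{\xi\in I_j:\xi<f(x)\}$ gives

$$\int\psi(\xi)\,d\xi=v_j^p,\qquad \int\psi(\xi)(f(x)-\xi)\,d\xi=\frac{v_j^{p+1}}{p+1}.\tag{3.11}$$

The second identity and (3.8) prove (3.9).

Let $J$ be the closed interval with endpoints $f(x)$ and $f(x')$. Checking the signs given by (3.8), we find

$$(h_\xi(x'))_+-(h_\xi(x))_+\le\mathbf 1_{\{\xi<f(x)\}}\big(h_\xi(x')-h_\xi(x)\big)+\mathbf 1_{\{\xi\in J\}}|h_\xi(x')| .$$

For $\xi<f(x)$, Lemma 3.2(d) gives

$$h_\xi(x')-h_\xi(x)\le\langle u_j(x),x'-x\rangle+\frac{\Gamma\|x'-x\|}{R}(f(x)-\xi).$$

By (3.11), this produces the first two terms of (3.10). For $\xi\in J\cap I_j$ we have $\psi(\xi)\le p(v_j+\delta)^{p-1}$ and $|h_\xi(x')|\le\Gamma|f(x')-\xi|$. Since $J$ has length at most $\delta$, integration produces the third term. $\square$

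The second term in (3.10) reflects the tilt of the level sets. It is of first order in $x'-x$, but the factor $1/(p+1)$ lets us absorb it for every $\eta<1$.

**Lemma 3.7.** Let $x,z\in K$ satisfy $0<v(x)\le\lambda$ and $\langle d(x),z-x\rangle\le-\lambda/\Gamma$. Then $D:=\|F(z)-F(x)\|_\infty\ge\lambda/\Gamma^2$, the number $t=\lambda v(x)/(30\Gamma^6pD^2)$ lies in $(0,1]$, and

$$\Phi(x+t(z-x))\le\Big(1-\frac{\lambda^2}{60\,\Gamma^8D^2}\Big)\Phi(x).\tag{3.12}$$

*Proof.* Write $v=v(x)$, $W=W(x)$ and $x'=x+t(z-x)$. By Lemma 3.2(c), $|\langle u_j(x),z-x\rangle|\le\Gamma D$ for all $j$. Averaging gives $\lambda/\Gamma\le\Gamma D$. Hence $t\le v/(30\Gamma^2p\lambda)\le1$ and $x'\in K$.

A second use of Lemma 3.2(c) shows that

$$\|F(x')-F(x)\|_\infty\le\delta:=\Gamma^2tD=\frac{\lambda v}{30\,\Gamma^4pD}\le\frac vp .$$

Since $(2m)^{1/p}\le2$ and $v\le W^{1/p}$, the inequalities of Hölder and Minkowski give

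$$\sum_j(v_j+\delta)^{p-1}\le2\big(W^{1/p}+2\delta\big)^{p-1}\le2\Big(1+\frac2p\Big)^{p-1}W^{1-1/p}\le\frac{15\,W}{v}.$$

Insert this in (3.10), and use $\|x'-x\|\le2Rt$ and $\sum_jv_j^{p+1}\le vW$. We obtain

$$\Phi(x')-\Phi(x)\le tW\Big[-\frac\lambda\Gamma+\frac{2\Gamma v}{p+1}+\frac{15\,\Gamma^5p\,tD^2}{2v}\Big].$$

The second term in the bracket is at most $\lambda/(4\Gamma)$, because $v\le\lambda$ and $p\ge8\Gamma^2$. The third equals $\lambda/(4\Gamma)$. Thus

$$\Phi(x')-\Phi(x)\le-\frac{tW\lambda}{2\Gamma}=-\frac{\lambda^2}{60\,\Gamma^8D^2}\cdot\frac{\Gamma vW}{p}.$$

Finally, $\Gamma vW/p\ge\Phi(x)$ by (3.9). $\square$

Each iteration now makes progress in one of two ways. If $D_k$ is small, the potential drops by (3.12). If $D_k$ is large, then $z_{k+1}$ has a large residual, and the next single-row step moves it substantially towards $S$. Balancing the two effects gives the square root.

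**Theorem 3.8.** Let Hypothesis 3.1 hold with any $\eta<1$, and let $\theta\in(0,1)$. With $\Gamma$ and $p$ from (2.3), put

$$N=726\,\Gamma^8p+43\,\Gamma^5\sqrt p\;\kappa .$$

Then the following statements hold for Algorithm 2.2.

(i) It is well defined, $x_k,z_k\in K$, and every index with $w_i>0$ belongs to the greedy block $\mathcal J_k$ of (1.2).

(ii) Every stage has at most $N$ iterations. Consequently, for $\epsilon\in(0,1)$, an iterate with $r(x_k)\le\epsilon\,r(x_0)$ is reached within

$$N\Big\lceil\frac{8}{1-\theta}\ln\frac1\epsilon\Big\rceil$$

iterations.

(iii) The iterates converge to a zero $\bar x$, and

$$\|x_k-\bar x\|\le2\Gamma\kappa\Big(1-\frac{1-\theta}{8}\Big)^{\lfloor k/N\rfloor}\|x_0-x_*\| .$$

If (3.4) holds, then $\bar x=x_*$.

*Proof.* Consider a stage that starts at $x_{k_0}\in K$, and let $\Phi$ be the potential for its level $\lambda$.

*Step 1: invariants.* We show by induction that, throughout the stage, $\Phi(x_k)\le\Phi(x_{k_0})$ and

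$$\max\{\|x_k-\hat x\|,\|z_k-\hat x\|\}\le\|x_{k_0}-\hat x\|\quad\text{for all }\hat x\in S\cap K.\tag{3.13}$$

Suppose that both hold at $k$ and that iteration $k$ is executed. Taking $\hat x=x_*$ shows that $x_k,z_k\in K$. Since $v(x_{k_0})=\tau\bar r$, inequality (3.9) gives

$$v(x_k)^{p+1}\le2m\Gamma^2(\tau\bar r)^{p+1}\le(2\tau\bar r)^{p+1}.$$

Together with the loop condition and $\tau\le1/4$, this yields

$$\tfrac12\tau\bar r<v(x_k)\le2\tau\bar r\le\lambda,\qquad r(x_k)\le(1+\tau)\bar r .\tag{3.14}$$

If $w_i>0$, it follows that

$$F_i(x_k)^2>\lambda^2\ge\Big(\frac{1-\tau}{1+\tau}\Big)^2r(x_k)^2\ge(1-4\tau)\,r(x_k)^2=\theta\,r(x_k)^2 ,$$

so $i\in\mathcal J_k$.

Let $\hat x\in S\cap K$. With $i$ as in step (b), the point $y_k$ is the projection of $z_k$ onto

$$\{y:\ F_i(z_k)\langle\nabla F_i(z_k),y-z_k\rangle\le-(1-\eta)F_i(z_k)^2\}.$$

This set contains $\hat x$ by (3.2), and Lemma 3.2(b) gives $\|y_k-z_k\|\ge r(z_k)/(\Gamma G)$.

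Whenever $v_j(x_k)>0$, Lemma 3.2(c) gives $\langle u_j(x_k),\hat x-x_k\rangle\le-\lambda/\Gamma$. Hence $d_k\ne0$, and $\hat x$ lies in the half-space

$$\{z:\ \langle d_k,z-x_k\rangle\le-\lambda/\Gamma\}.$$

Step (c) projects $y_k$ onto this half-space. Consequently,

$$\|z_{k+1}-\hat x\|^2\le\|y_k-\hat x\|^2\le\|z_k-\hat x\|^2-\frac{r(z_k)^2}{\Gamma^2G^2}.\tag{3.15}$$

Lemma 3.7 now applies to $x_k$ and $z_{k+1}$. It shows that $x_{k+1}$ is a convex combination of these two points and that $\Phi(x_{k+1})\le\Phi(x_k)$. This completes the induction. The next stage again starts in $K$, so (i) follows.

*Step 2: length of a stage.* Suppose that the stage executes at least $L\ge1$ iterations. The sums below run over $k_0\le k<k_0+L$. By (3.9) and (3.14),

$$\frac{\Phi(x_{k_0})}{\Phi(x_{k_0+L-1})}\le2m\Gamma^2\,2^{p+1}\le2^{2p+1}\le e^{2p}.$$

Apply (3.12) to the first $L-1$ iterations, and use $\lambda^2/D_k^2\le\Gamma^4$ for the last one. This gives

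$$\sum_k\frac{\lambda^2}{D_k^2}\le120\,\Gamma^8p+\Gamma^4\le121\,\Gamma^8p.\tag{3.16}$$

Next, sum (3.15) with $\hat x=Px_{k_0}$. For the last computed point $z=z_{k_0+L}$, use $r(z)\le\Gamma G\|z-\hat x\|$, which follows from (3.2) and Lemma 3.2(b). With Lemma 3.2(a), we obtain

$$\sum_kr(z_{k+1})^2\le\Gamma^2G^2\operatorname{dist}(x_{k_0},S)^2\le4\Gamma^2\kappa^2\bar r^2 .$$

We also have $D_k^2\le2r(z_{k+1})^2+2r(x_k)^2$, $r(x_k)\le5\bar r/4$ and $\lambda\ge3\bar r/4$. Therefore

$$\sum_k\frac{D_k^2}{\lambda^2}\le15\,\Gamma^2\kappa^2+6L.\tag{3.17}$$

The Cauchy–Schwarz inequality, (3.16) and (3.17) give

$$L^2\le121\,\Gamma^8p\,\big(15\,\Gamma^2\kappa^2+6L\big).$$

Hence $L\le726\,\Gamma^8p+\sqrt{1815}\,\Gamma^5\sqrt p\,\kappa\le N$. A completed stage multiplies $r$ by at most $1-\tau/2=1-(1-\theta)/8$. This proves (ii).

*Step 3: convergence.* At least $s=\lfloor k/N\rfloor$ stages are complete after $k$ iterations. Let $\tilde x$ be the iterate after $s$ stages. By Lemma 3.2(a),

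$$\|\tilde x-P\tilde x\|\le\frac{1+\eta}{\sigma}\Big(1-\frac\tau2\Big)^sr(x_0)\le\Gamma\kappa\Big(1-\frac\tau2\Big)^sR .$$

By (3.13), applied stage after stage, all later iterates lie within this distance of $P\tilde x$. They therefore converge to a point of $S\cap K$ and satisfy the bound in (iii). Under (3.4), all iterates lie in $x_*+(\ker A)^\perp$, so the limit is $x_*$. $\square$

For fixed $\eta$ and $\theta$, Algorithm 2.2 thus needs $O(\kappa\sqrt{\log 2m}+\log 2m)$ iterations per digit. The corresponding count for ABNKAm with a fixed admissible cap is $O(\kappa^2)$, and the next section shows that this order is attained.

## 4. Worst-case examples

In this section we show that the order $\kappa^2$ in Theorem 3.4, the condition $\theta<1$ in Theorem 3.8 and the threshold $1-2\eta$ cannot be improved.

**Problem 4.1 (a finite cap does not accelerate).** Let $a>1$, $F(x)=(x^{(1)},ax^{(2)})^T$ and $x_0=(1,1/a)^T$. Then $\eta=0$ and $\kappa^2=1+a^2$. Put $\zeta=1-2/\kappa^2$.

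If the two residuals have equal modulus, both equations are in the block, whatever $\theta$ is. A step without momentum maps the residual $(1,\pm1)$ to $\zeta(1,\mp1)$. After the first step,

$$\rho_1=\langle g_1,s_0\rangle=2\zeta^2,\qquad \|g_1\|^2\|s_0\|^2=4\zeta^2 .$$

Formula (2.1) therefore proposes the coefficient $\zeta^2/(1-\zeta^2)$. For any finite cap, it is rejected once $a$ is large. By scaling and symmetry the same happens at every step, so $r(x_k)=\zeta^k$. Algorithm 2.1 then needs at least $(\kappa^2/2-1)\ln(1/\epsilon)$ iterations to reduce the residual by the factor $\epsilon$. For fixed $\theta<1$, Algorithm 2.2 needs $O(\kappa)$ iterations per digit on the same system.

**Problem 4.2 (the case $\theta=1$).** Let $F(x)=x-b$ on $\mathbb R^m$ and $x_0=0$, where the entries of $b$ are distinct and lie in $[1,2]$. Then $\kappa=\sqrt m$. Consider any method whose evaluation points lie in the span of the gradients from the greedy blocks at earlier evaluation points.

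For $\theta=1$, a block contains at most one coordinate that has not appeared before. Hence $r\ge1\ge r(x_0)/2$ at the first $m=\kappa^2$ evaluation points. No bound of order $\kappa\sqrt{\log 2m}+\log 2m$ per digit is possible for such methods.

The divergence example uses scalar functions that are close to the identity but have a smaller slope at prescribed points.

**Lemma 4.3.** Let $0<a<\eta<1/2$. Let $T\subset\mathbb R\setminus\{0\}$ be such that distinct points of $T\cup\{0\}$ are at least $\delta>0$ apart. For every sufficiently small $\nu>0$ there is $\phi\in C^\infty(\mathbb R)$ that satisfies (3.1) on $\mathbb R$ and

$$\phi(0)=0,\qquad \sup_t|\phi(t)-t|\le\nu,\qquad \phi(t)=t\ \text{ and }\ \phi'(t)=1-a\quad\text{for }t\in T.$$

*Proof.* Let $\nu<\delta/4$. Choose a smooth even function $\omega$ that equals one near $0$, is nonincreasing on $[0,\infty)$, vanishes outside $[-\nu,\nu]$ and satisfies $|t\omega'(t)|\le\nu$. It exists because $\int_0^\nu dt/t=\infty$. Put

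$$\Psi(t)=\sum_{t^*\in T}(t-t^*)\,\omega(t-t^*),\qquad \phi(t)=t-a\Psi(t).$$

Then $|\Psi|\le\nu$ and $-\nu\le\Psi'\le1$, and only (3.1) needs proof. Let $\Sigma\in[-\nu,1]$ be the difference quotient of $\Psi$ between $t$ and $t'\ne t$. We must show that

$$a\,|\Psi'(t)-\Sigma|\le\eta\,(1-a\Sigma).$$

On one side, $\Psi'(t)-\Sigma\le1-\Sigma\le(1+\nu)(1-a\Sigma)$. This suffices when $a(1+\nu)\le\eta$.

On the other side, $1-a\Sigma\ge1/2$, so it suffices to prove $\Sigma-\Psi'(t)\le1/2$. If $|t-t'|\ge\delta/2$, then $\Sigma-\Psi'(t)\le4\nu/\delta+\nu$. Otherwise at most one summand of $\Psi$ is involved. Moving its centre to $0$, we have

$$\Sigma=\omega(t)+\frac{t'}{t'-t}\big(\omega(t')-\omega(t)\big).$$

The last term is nonpositive unless $tt'<0$ and $|t'|<|t|$. In that case it is at most $\nu\,|t'/t|\ln|t/t'|\le\nu$. Since $\Psi'(t)\ge\omega(t)-\nu$, we get $\Sigma-\Psi'(t)\le2\nu$. $\square$

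**Theorem 4.4.** Let $0<\eta<1/2$, $\theta\in(0,1]$, $\Delta_{\min}\ge0$ and $1-2\eta<\beta_{\max}\le\infty$. There exist $m$, a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^m$ and a point $x_0$ with the following properties.

(i) $F$ satisfies (3.1) on all of $\mathbb R^2$, its only zero is $0$, and $F'(x)$ is injective for every $x$.

(ii) Algorithm 2.1 uses (2.1) at every $k\ge1$, and $\|x_k\|\to\infty$ geometrically.

*Proof.* We first prescribe an orbit and then construct a system that produces it.

*Step 1: the orbit.* Choose $\eta_0\in(0,\eta)$ with $1-2\eta_0<\beta_{\max}$. For $\ell\ge1$ put

$$\beta=(1-\eta_0)\ell^2-\eta_0,\qquad c=\beta/\ell,\qquad Y=\ell(1-\eta_0)/\eta_0 .$$

Let $Q$ be the counterclockwise rotation by $\pi/2$. Define

$$x_0=(1,-Y),\qquad x_1=(1,\ell),\qquad x_{k+1}=\ell Qx_k\quad(k\ge1),$$

$$a_0=(0,-h),\qquad a_1=(1,c),\qquad a_2=(-c,1).$$

At $\ell=1$ we have $0<c<1<Y$. Fix $h\in(1+c/Y,\,1+c)$ for these values. Direct evaluation at $\ell=1$ gives

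$$t_j:=\langle a_j,x_j\rangle>|\langle a_i,x_j\rangle|\qquad(i,j\in\{0,1,2\},\ i\ne j).\tag{4.1}$$

Now fix $\ell>1$ so close to $1$ that (4.1) persists and $\beta<\beta_{\max}$.

Put $\hat g_j=(1-\eta_0)a_j/t_j$ for $j=0,1,2$, and $\hat g_{k+2}=-\ell^{-2}\hat g_k$ for $k\ge1$. Explicitly,

$$\hat g_0=(0,-\eta_0/\ell),\qquad \hat g_1=\frac{(1,c)}{1+\ell^2},\qquad \hat g_{k+1}=\ell^{-1}Q\hat g_k\quad(k\ge1).$$

Suppose that $g_k/\rho_k=\hat g_k$ at each $x_k$, and that $\Delta_k\ge\Delta_{\min}$ for $k\ge1$. We claim that Algorithm 2.1 follows the orbit.

The first step is $s_0=-\hat g_0/\|\hat g_0\|^2=(0,\ell/\eta_0)=x_1-x_0$. For $k\ge1$, the step proposed by (2.1) is determined by $s_k\perp s_{k-1}$ and $\langle\hat g_k,s_k\rangle=-1$. Its momentum coefficient is

$$\beta_k=\langle\hat g_k,s_{k-1}\rangle\frac{\|s_k\|^2}{\|s_{k-1}\|^2}.$$

This gives

$$s_1=(-1-\ell^2,0)=x_2-x_1,\qquad \beta_1=\eta_0(1+\ell^{-2})\beta\in(0,\beta),$$

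$$s_2=\ell Qs_1=x_3-x_2,\qquad \beta_2=\beta .$$

Every later step is a rotated and scaled copy of step $2$, so $\beta_k=\beta$. All these coefficients are accepted, which proves the claim.

*Step 2: the system.* By (4.1), there is $\theta'\in(0,1)$ with $\langle a_i,x_j\rangle^2<\theta't_j^2$ for $i\ne j$. Put $C=\sqrt{\theta'/\theta}$ and $\bar\theta=\max\{\theta,\theta'\}$, and define

$$\mathcal I_j=\{i:\ C^2\langle a_i,x_j\rangle^2\ge\bar\theta t_j^2\},\qquad e_j=C^2\sum_{i\in\mathcal I_j}\langle a_i,x_j\rangle a_i .$$

For a large integer $M$ and $j=0,1,2$, define $\pi_j\in\mathbb R$ and $b_j\in\mathbb R^2$ by

$$e_j+Mt_j\pi_jb_j=\big(\langle e_j,x_j\rangle+Mt_j^2\big)\hat g_j,\qquad \langle b_j,x_j\rangle=t_j.\tag{4.2}$$

As $M\to\infty$, we have $\pi_j\to1-\eta_0$ and $b_j\to a_j$. Fix $M$ such that $1-\eta<\pi_j<1$ and $\langle b_i,x_j\rangle^2<\theta't_j^2$ for $i\ne j$.

Let $\phi_j$ be given by Lemma 4.3 with $a=1-\pi_j$ and $T=\{(-\ell^2)^lt_j:\ l=0,1,\dots\}$. Take $\nu$ so small that $|\langle b_i,x_j\rangle|+\nu<\sqrt{\theta'}\,t_j$ for $i\ne j$. The components of $F$ are the three linear functions $C\langle a_i,x\rangle$, together with $M$ copies of each of the three functions $\phi_i(\langle b_i,x\rangle)$. Property (i) holds by construction.

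Every orbit point has the form $x=\mu x_j$, where $j\in\{0,1,2\}$ and $\mu$ is a nonnegative integer power of $-\ell^2$. At such a point,

$$\theta\,r(x)^2=\theta\max\{1,C^2\}\,\mu^2t_j^2=\bar\theta\mu^2t_j^2 .$$

The greedy block therefore consists of the linear equations indexed by $\mathcal I_j$ and the $M$ copies of the $j$th nonlinear equation. Hence

$$g=\mu\,(e_j+Mt_j\pi_jb_j),\qquad \rho=\mu^2\big(\langle e_j,x_j\rangle+Mt_j^2\big).$$

By (4.2), $g/\rho=\hat g_j/\mu$, as Step 1 requires.

Finally, $\Delta_k/\rho_k^2$ is positive for $k\ge1$ and constant for $k\ge2$, while $\rho_k\to\infty$. Thus $\inf_{k\ge1}\Delta_k>0$. Multiplying $F$ by a large constant ensures $\Delta_k\ge\Delta_{\min}$. It leaves (3.1), the blocks and the ratios $g_k/\rho_k$ unchanged. $\square$

No momentum step is rejected on this orbit, so the unsafeguarded method [4, Algorithm 2.1] diverges on it too. The system satisfies Hypothesis 3.1 and the kernel inclusion (3.4). These assumptions alone therefore cannot justify the choice $\beta_{\max}=\infty$, however small $\eta>0$ is.

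## 5. Concluding remarks

Under the componentwise tangential cone condition, $1-2\eta$ is the threshold for the momentum cap of ABNKAm. Below it, the worst-case number of iterations per digit has order $\kappa^2$. Level weights on the same greedy blocks, combined with a different adaptive momentum, reduce this to order $\kappa$ up to logarithmic factors in $m$, for every cone constant below one.

Some questions remain open. We have not decided the endpoint $\beta_{\max}=1-2\eta$. The constants in Algorithm 2.2 were chosen to keep the proof short, and we have not tested the method numerically. Theorem 3.8 also makes essential use of the flat level sets implied by the componentwise condition. It would be interesting to know whether greedy blocks allow the same acceleration when the cone condition is imposed only on the norm of the whole residual.
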